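# Collapse of the essential rate for approximation by neural networks on perturbed spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the unit sphere $\mathbf S^d$, networks with one hidden layer of $n$ neurons approximate a Sobolev class of order $r$ at best at the rate $n^{-r/(d-1)}$, whatever the activation function. We prove that an arbitrarily small smooth deformation of the sphere can remove this barrier. There is a strictly convex $C^\infty$ surface in $\mathbf R^3$, as close to $\mathbf S^2$ as we wish, on which the uniform error is $O(\exp(-n/\Lambda(n)))$, where $\Lambda$ tends to infinity as slowly as we wish. In every dimension there are smooth perturbed spheres with stretched exponential rates in the uniform norm, and real analytic ones of codimension two with such rates in $L^p$, $p<\infty$. On a generic smooth hypersurface near $\mathbf S^d$, no power of $n$ is a lower bound in $L^p$, $p<\infty$. The activation function is one fixed analytic, strictly increasing sigmoid.

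*Keywords:* Neural networks; Ridge functions; Perturbed spheres; Essential rate; Superpositions

## 1. Introduction

A feed-forward neural network with one hidden layer computes a function

$$
x\mapsto\sum_{i=1}^n c_i\phi(\langle w_i,x\rangle+\theta_i),\qquad w_i\in\mathbf R^D,\quad c_i,\theta_i\in\mathbf R. \tag{1.1}
$$

Let $\Phi_{\phi,n}$ be the set of these functions. The density problem for them is well understood (Cybenko, 1989; Leshno, Lin, Pinkus, & Schocken, 1993). The complexity problem asks how fast the error can decrease with $n$. Lower bounds valid for all activation functions are of special interest, since they describe a limitation of the architecture itself.

On the ball of $\mathbf R^d$, Maiorov (1999) and Maiorov and Pinkus (1999) found that the best possible rate on a Sobolev class of order $r$ is $n^{-r/(d-1)}$. Gordon, Maiorov, Meyer, and Reisner (2002) and Geuchen, Salanevich, Schavemaker, and Voigtlaender (2024) treated other norms. Motivated by data collected on spheres and sphere-like surfaces, such as the surface of the earth, Lin, Cao, and Xu (2011) obtained the same essential rate in $L^2(\mathbf S^d)$ for even $r$. Their lower bound rests on the Funk–Hecke formula, and hence on exact rotational symmetry.

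Other work gives power rates governed by the dimension of the data. For the sphere, see Mhaskar, Narcowich, and Ward (1999), Li, Mao, and Xu (2026) and Chen, Ye, and Zhang (2026). For deep networks on general low-dimensional sets, see Nakada and Imaizumi (2020) and Nagler and Langer (2026). These results, and the agreement between the ball and the sphere, suggest a question: is $n^{-r/(d-1)}$ the essential rate on every smooth $d$-dimensional manifold, or at least on every smooth convex surface close to the sphere?

Smoothness matters in this question. By the theorem of Kolmogorov (1957), in the form due to Fridman (1967), the cube has a Lipschitz embedding on which a bounded number of ridge functions represents every continuous function. For a fixed finite family of continuously differentiable inner functions this is impossible (Vitushkin & Henkin, 1967). Approximate versions of Kolmogorov's theorem, such as that of Kůrková (1992), let the inner functions change with the accuracy, and so give no rate on a fixed manifold.

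In this paper we show that the answer is negative, and that the error can decay faster than every power of $n$. Let $\Lambda:\mathbf N\to[1,\infty)$ be any nondecreasing unbounded function. We use the same activation function as Lin et al. (2011) and prove the following for all $r\ge1$. The manifolds in (a)–(c) do not depend on $n$, $r$ or $p$, and can be taken arbitrarily close to $\mathbf S^d$ in the $C^\infty$ topology.

**(a)** On a strictly convex $C^\infty$ surface of revolution in $\mathbf R^3$, the error is $O(\exp(-n/\Lambda(n)))$ in $L^p$, $1\le p\le\infty$.

**(b)** For every $d\ge3$, on a $C^\infty$ sphere in $\mathbf R^{2d-1}$, the error is $O(\exp(-n^{\kappa}))$ in $L^p$, $1\le p\le\infty$, with $\kappa=\kappa(d)>0$.

**(c)** For every $d\ge2$, on a real analytic sphere in $\mathbf R^{d+2}$, the error is $O(\exp(-n^{1/(d-1)}/\Lambda(n)))$ in $L^p$, $p<\infty$.

**(d)** On a Baire-generic smooth hypersurface near $\mathbf S^d$, for all $a<1/d$ and $p<\infty$, the error in $L^p$ is below $\exp(-n^a)$ for infinitely many $n$.

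The proofs combine two observations. First, rapidly oscillating functions can be stored in the shape of the manifold, with tiny amplitudes, and a network can multiply a neuron by one of them at little cost. Second, with such multipliers a few neurons halve a bound on the remainder at all frequencies simultaneously.

Several classical ideas enter. Multiplying a character by a factor of mean one that is small on most of the circle goes back to Men'shov's correction method and to Riesz products; see Kozma and Olevskii (2001). Malykhin (2024) studies related effects for widths in measure. Our choice of multipliers is a potential function argument, as in Spencer (1977). The alternating series in Section 4 are modelled on the singular pairs of Khintchine (1926).

Section 2 contains the preliminaries. Statements (a) and (b) are proved in Section 3, and (c) and (d) in Section 4. Section 5 shows that the perturbation must involve at least $d-1$ variables, and Section 6 contains some remarks.

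Throughout, $C$ and $c$ are positive constants that may change from line to line. They never depend on $n$, on the scale parameter $m$, or on the function being approximated.

## 2. Notations and preliminaries

Let $d\ge2$, $r\in\mathbf N$ and $1\le p\le\infty$. For a compact smooth manifold $M\subset\mathbf R^D$, the space $L^p(M)$ is taken with respect to normalized surface measure, and $W^r_p(M)$ is the unit ball of the Sobolev space. We write

$$
\operatorname{dist}(W,U,L^p(M))=\sup_{f\in W}\inf_{g\in U}\|f-g\|_{L^p(M)}.
$$

The norm $\|G\|_{\rm Lip}$ is the supremum norm plus the Lipschitz constant, and $\mathcal L_k$ is its unit ball on $\mathbf R^k$. Elements of $\mathcal L_k$ are regarded as functions of the first $k$ coordinates.

Let $\mathcal R_n$ be the set of sums $\sum_{i=1}^n g_i(\langle w_i,x\rangle)$ with continuous real $g_i$. Let $\overline{\mathcal R}_n$ be its closure under locally uniform convergence.

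The next lemma is due to Maiorov and Pinkus (1999); see also Lin et al. (2011, Lemma 3.1).

**Lemma 2.1.** *There is a real analytic, strictly increasing, sigmoidal function $\phi$ such that the functions $\sum_{i=1}^3c_i\phi(t+\theta_i)$ are dense in $C[-1,1]$.*

We fix this $\phi$ and put

$$
E_n(M)_{r,p}=\operatorname{dist}(W_p^r(M),\Phi_{\phi,n},L^p(M)).
$$

By Lemma 2.1, each element of $\overline{\mathcal R}_n$ is a uniform limit on $M$ of elements of $\Phi_{\phi,3n}$.

The following lemma uses the standard device of differentiating with respect to the weights (Mhaskar, 1996).

**Lemma 2.2.** *Let $t$ be a linear form on $\mathbf R^D$ and let the functions $g_\alpha$ be continuous. Then*

$$
\sum_{\alpha_1\le s_1,\dots,\alpha_D\le s_D}x^\alpha g_\alpha(t(x))\in\overline{\mathcal R}_N,\qquad N=\prod_{i=1}^D(s_i+1).
$$

**Proof.** We may assume that each $g_\alpha$ is a polynomial. Choose $h_\alpha$ with $h_\alpha^{(|\alpha|)}=g_\alpha$. Then

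$$
x^\alpha g_\alpha(t(x))=\partial_w^\alpha h_\alpha(t(x)+\langle w,x\rangle)\big|_{w=0}.
$$

Replace these derivatives by finite differences on the common grid $\tau\prod_i\{0,\dots,s_i\}$, and let $\tau\to0$. □

We now describe the manifolds. Put $I=[-2,2]$. Let $\mathcal U$ be the set of $\psi\in C^\infty(I^{d+1})$ whose $C^2$ norm is less than a small constant depending on $d$. For $\psi\in\mathcal U$, set

$$
\Sigma(\psi)=\{x\in\mathbf R^{d+1}:\ |x|\le3/2,\ |x|^2=1+\psi(x)\}.
$$

The Hessian of $|x|^2-\psi(x)$ is positive definite, so $\Sigma(\psi)$ is a strictly convex hypersurface. By the implicit function theorem it is a radial graph over $\mathbf S^d$. It depends continuously on $\psi$ in every $C^k$ norm, $k\ge1$, and it is analytic if $\psi$ is.

A *perturbed sphere* is a hypersurface $\Sigma(\psi)$, or the graph of a smooth vector-valued function on it. The $L^p$ and Sobolev norms on the graph are equivalent to those on $\Sigma(\psi)$.

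**Lemma 2.3.** *For a perturbed sphere $M$,*

$$
E_{3n}(M)_{r,p}\le C\operatorname{dist}(\mathcal L_{d+1},\mathcal R_n,L^p(M))^{1/(d+4)}. \tag{2.1}
$$

*If $\psi$ does not depend on $x_{d+1}$, then also*

$$
E_{6n}(M)_{r,p}\le C\operatorname{dist}(\mathcal L_d,\mathcal R_n,L^p(M))^{1/(d+4)}. \tag{2.2}
$$

**Proof.** Let $f\in W^r_p(M)$ and $0<h\le1$. Mollification in charts, followed by extension from $\Sigma(\psi)$, gives a function $G$ on $\mathbf R^{d+1}$ with

$$
\|f-G\|_{L^p(M)}\le Ch,\qquad \|G\|_{C^3}\le Ch^{-d-3}.
$$

If $\varepsilon$ is the distance in (2.1), the total error is at most $C(h+h^{-d-3}\varepsilon)$. Optimizing in $h$ gives (2.1).

For (2.2), write $x=(x',x_{d+1})$ and, for $s\ge0$, put

$$
G_0(x',s)=\frac{G(x',\sqrt s)+G(x',-\sqrt s)}2,\qquad
G_1(x',s)=\frac12\int_{-1}^1\partial_{d+1}G(x',\tau\sqrt s)\,d\tau .
$$

Both are even in $\sqrt s$, so their Lipschitz norms in $(x',s)$ are at most $C\|G\|_{C^3}$. On $M$ we have $G=G_0+x_{d+1}G_1$, with $s=(1-|x'|^2+\psi(x'))_+$. After this substitution and a Lipschitz extension from $I^d$, both $G_0$ and $G_1$ belong to $Ch^{-d-3}\mathcal L_d$.

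Choose $F_0,F_1\in\mathcal R_n$ approximating them. By Lemma 2.2, $F_0+x_{d+1}F_1\in\overline{\mathcal R}_{3n}$. As before, this gives

$$
E_{9n}(M)_{r,p}\le C\operatorname{dist}(\mathcal L_d,\mathcal R_n,L^p(M))^{1/(d+4)}. \tag{2.3}
$$

If the directions of the approximants can be chosen independently of the element of $\mathcal L_d$, then $F_0+x_{d+1}F_1\in\overline{\mathcal R}_{2n}$, and $9n$ may be replaced by $6n$. Inequality (2.2) is asserted only for such common directions. Below we use only (2.1) and the unrestricted form (2.3). □

## 3. Upper bound of approximation on smooth spheres

In this section we construct one univariate function $\psi$ from which all the smooth examples are built.

The Fejér kernel $K_H$ of degree $H$ has mean one and satisfies

$$
0\le K_H(u)\le\min\Big\{H+1,\ \frac{\pi^2}{(H+1)u^2}\Big\},\qquad |u|\le\pi.
$$

Hence the mean of $K_H^{1/2}$ tends to zero. Fix a large $H$. Approximate the nonconstant Fourier coefficients of $u\mapsto K_H(u-\sigma)$ by algebraic polynomials in $\sigma\in[0,2\pi]$. This gives complex polynomials $p_\ell$, with $p_0=1$, such that

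$$
K(u,\sigma):=\sum_{|\ell|\le H}p_\ell(\sigma)e^{\mathrm i\ell u}
\quad\text{satisfies}\quad
\frac1{2\pi}\int_0^{2\pi}|K(u,\sigma)|^{1/2}d\sigma\le\frac1{20}
\quad\text{for all }u. \tag{3.1}
$$

Fix an integer $A>2H$ so large that, on $\mathbf R\times[0,2\pi]$,

$$
|K|\le A/16,\qquad (2\pi/A)\,|\partial_uK|\le20^{-2}. \tag{3.2}
$$

Given $L\in\mathbf N$, $\nu\ge1$ and a function $\sigma:\mathbf R\to[0,2\pi]$, define, for integers $0<|k|\le L$,

$$
T_k(t)=(1-e^{\mathrm ikAL\nu t})\,K(k\nu t,\sigma(t))
=1-\sum_{\ell\in\Gamma}q_\ell(\sigma(t))\,e^{\mathrm ik\ell\nu t}. \tag{3.3}
$$

Here $\Gamma$ consists of $4H+1$ **nonzero** integers of modulus at most $2AL$. Up to sign, each $q_\ell$ is one of $p_{-H},\dots,p_H$. Neither $\Gamma$ nor $q_\ell$ depends on $k$.

The next lemma shows that one smooth function $\sigma$ can reduce a potential formed from all frequencies, at every point.

**Lemma 3.1.** *Let $R_k:\mathbf R\to\mathbf C$, $0<|k|\le L$, have Lipschitz constants at most $\lambda$, and suppose that $\sum_k|R_k|^{1/2}\le V$ on $\mathbf R$. For each $\nu\ge1$ there is a smooth $\sigma:\mathbf R\to[0,2\pi]$ such that*

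$$
\sum_k|R_kT_k|^{1/2}\le V/4+CL(\lambda/\nu)^{1/2}\quad\text{on }\mathbf R, \tag{3.4}
$$

$$
|\sigma^{(a)}|\le B_a(L^2\nu)^a,\qquad a=0,1,\dots. \tag{3.5}
$$

*Here $C$ is absolute and $B_a$ depends only on $a$.*

**Proof.** Put $t_i=2\pi i/(AL\nu)$, $i\in\mathbf Z$, and $\tau=1/(A^2L^2\nu)$. By (3.1) there is $\sigma_i\in[0,2\pi]$ with

$$
\sum_k|R_k(t_i)|^{1/2}|K(k\nu t_i,\sigma_i)|^{1/2}\le V/20 .
$$

Let $\sigma=\sigma_i$ on $[t_i+\tau,t_{i+1}]$. On $[t_i,t_i+\tau]$, join $\sigma_{i-1}$ to $\sigma_i$ by a rescaled copy of a fixed smooth monotone step. This gives (3.5).

On $[t_i,t_i+\tau]$ we have $|1-e^{\mathrm ikAL\nu t}|\le1/A$. Hence $|T_k|^{1/2}\le1/4$ there, whatever the value of $\sigma$.

On $[t_i+\tau,t_{i+1}]$ we have $|k\nu(t-t_i)|\le2\pi/A$, so (3.2) gives

$$
|T_k(t)|^{1/2}\le\sqrt2\,\big(|K(k\nu t_i,\sigma_i)|^{1/2}+1/20\big).
$$

In both cases $\sum_k|R_k(t_i)T_k(t)|^{1/2}\le V/4$. Finally, $|T_k|\le C$ and $|R_k(t)|^{1/2}\le|R_k(t_i)|^{1/2}+C(\lambda/\nu)^{1/2}$ on $[t_i,t_{i+1}]$. This proves (3.4). □

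**Construction of $\psi$.** Choose a nondecreasing unbounded integer sequence $b(m)$ such that, for all large $m$,

$$
1\le b(m)\le\min\{\Lambda(m),\sqrt m\},\qquad B_a\le m\quad\text{for }a\le b(m)+1. \tag{3.6}
$$

Let $m_0$ be large. For $m\ge m_0$, the *$m$th block* consists of the $2m$ indices $m(m-1)<j\le m(m+1)$. For these indices put $L=2^m$ and $\nu_j=2^{j^2}$. Then

$$
\nu_{j-1}/\nu_j\le2^{-m^2},\qquad L^2\le\nu_j. \tag{3.7}
$$

In each block, start afresh with $R_{k,m(m-1)}=1$. Apply Lemma 3.1 successively with $\nu=\nu_j$ and $R_k=R_{k,j-1}$. Denote the resulting functions by $\sigma_j$ and $T_{k,j}$, and put $R_{k,j}=R_{k,j-1}T_{k,j}$.

Since $|T_{k,j}|\le C$ and $\|T_{k,j}\|_{\rm Lip}\le CL^2\nu_j$, we have

$$
|R_{k,j-1}|\le C^m,\qquad \|R_{k,j-1}\|_{\rm Lip}\le C^m\nu_{j-1}. \tag{3.8}
$$

The last term of (3.4) is therefore at most $C^m2^{-m^2/2}$, which is at most $2^{-m}$ if $m_0$ is large. By induction, the potential after $i\le2m$ steps is at most $2^{m+1-i}$. In particular,

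$$
\sum_k|R_{k,m(m+1)}(t)|\le\Big(\sum_k|R_{k,m(m+1)}(t)|^{1/2}\Big)^2\le4^{1-m},\qquad t\in\mathbf R. \tag{3.9}
$$

Put $j_0=m_0(m_0-1)$ and $\delta_{j_0}=\nu_{j_0}^{-b(m_0)}$. For $j$ in the $m$th block, put $\delta_j=\delta_{j-1}(\nu_{j-1}/\nu_j)^{b(m)}$. Define

$$
\psi=\sum_{j>j_0}\delta_j\sigma_j,\qquad \psi_j=\sum_{j_0<i\le j}\delta_i\sigma_i. \tag{3.10}
$$

For every $a$, the sequence $\delta_j\nu_j^a$ is bounded. By (3.5) and (3.7), $\psi\in C^\infty(\mathbf R)$. Moreover $\delta_j\le\nu_j^{-b(m_0)}$, so every $C^k$ norm of $\psi$ tends to zero as $m_0\to\infty$.

The following lemma removes one variable from a Lipschitz function, at a cost almost linear in the number of correct digits.

**Lemma 3.2.** *Let $m\ge m_0$, with $m_0$ large. Let $G(v,t,y)$ belong to $\mathcal L_{e+2}$, where $v\in\mathbf R^e$ and $e\ge0$. There are at most $Cm$ numbers $\eta_\lambda\in[-1/4,1/4]$, and real functions $G_{\lambda\alpha\beta}$ on $\mathbf R^{e+1}$ with $\|G_{\lambda\alpha\beta}\|_{\rm Lip}\le2^{m^5}$, such that*

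$$
\Big|G(v,t,y)-\sum_\lambda\ \sum_{\alpha\le C}\ \sum_{\beta\le Cb(m)}\psi(t)^\alpha y^\beta\,G_{\lambda\alpha\beta}(v,t+\eta_\lambda y)\Big|\le C2^{-m} \tag{3.11}
$$

*for all $v$, all $t$ and $|y|\le2$.*

**Proof.** Write $b=b(m)$ and $L=2^m$. Multiply $G$ by a cutoff in $y$ that equals one on $[-2,2]$ and vanishes outside $[-3,3]$. Periodize it and apply the Jackson operator in $y$. Up to an error $C2^{-m}$, this replaces $G$ by

$$
P(v,t,y)=\sum_{|k|\le L}c_k(v,t)e^{\mathrm iky},\qquad \|c_k\|_{\rm Lip}\le C.
$$

The term $c_0$ has the required form, with $\eta=0$. For the other terms we telescope over the $m$th block. By (3.3),

$$
1=R_{k,m(m+1)}(t)+\sum_j\sum_{\ell\in\Gamma}q_\ell(\sigma_j(t))\,R_{k,j-1}(t)\,e^{\mathrm ik\ell\nu_jt}.
$$

Multiply by $c_ke^{\mathrm iky}$ and sum over $k\ne0$. By (3.9), the first term contributes at most $C4^{-m}$. There remain $2m(4H+1)$ terms, indexed by $(j,\ell)$, of the form

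$$
q_\ell(\sigma_j(t))\sum_{k\ne0}c_k(v,t)R_{k,j-1}(t)\,e^{\mathrm ik\ell\nu_ju},
\qquad u=t+\eta y,\quad \eta=\frac1{\ell\nu_j}. \tag{3.12}
$$

We make two replacements in (3.12). Note that $|u-t|\le2/\nu_j$.

First, replace $t$ by $u$ in $c_kR_{k,j-1}$. By (3.7) and (3.8), the error is at most $C^m2^{-m^2}$. The sum over $k$ is now a function of $(v,u)$. It is bounded by $C^m$ and has Lipschitz norm at most $C^m\nu_j$.

Second, replace $\sigma_j(t)$ by

$$
\tilde\sigma=\frac1{\delta_j}\Big(\psi(t)-\sum_{a=0}^{b}\frac{\psi_{j-1}^{(a)}(u)}{a!}(-\eta y)^a\Big). \tag{3.13}
$$

The sum in (3.13) is the Taylor polynomial of $\psi_{j-1}$ at $u$, evaluated at $t$. For $i<j$, monotonicity of $b(\cdot)$ gives $\delta_i/\delta_j\le(\nu_j/\nu_i)^b$. Hence, by (3.5)–(3.7),

$$
\begin{aligned}
|\tilde\sigma-\sigma_j(t)|
&\le\sum_{j_0<i<j}\Big(\frac{\nu_j}{\nu_i}\Big)^b m\Big(\frac{2L^2\nu_i}{\nu_j}\Big)^{b+1}+2\pi\sum_{i>j}\frac{\delta_i}{\delta_j}\\
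&\le\big(2m(2L^2)^{b+1}+4\pi\big)2^{-m^2}\le2^{-m^2/2}.
\end{aligned}
$$

The last step uses $b\le\sqrt m$. So the second replacement costs at most $C^m2^{-m^2/2}$. Summed over $(j,\ell)$, the errors of both replacements are at most $2^{-m}$.

Now $q_\ell(\tilde\sigma)$ is a polynomial of degree at most $C$ in $\psi(t)$ and at most $Cb$ in $y$, whose coefficients are functions of $u$. We have $\delta_j^{-1}\le\nu_j^b$, and $|\psi_{j-1}^{(a)}|\le m\nu_j^{2a}$ for $a\le b+1$. All the resulting functions of $(v,u)$ therefore have Lipschitz norm at most $\nu_j^{Cb}\le2^{m^5}$. Taking real parts gives (3.11). □

We can now prove the main result of this section.

**Theorem 3.1.** *Let $d\ge2$ and let $\Lambda$ be nondecreasing and unbounded. There is $\psi\in C^\infty(\mathbf R)$, arbitrarily small in any prescribed $C^k$ norm, such that the perturbed sphere*

$$
M=\{(x,\psi(x_2),\dots,\psi(x_{d-1})):\ x\in\mathbf R^{d+1},\ |x|^2=1+\psi(x_1)\}\subset\mathbf R^{2d-1}
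$$

*satisfies, for all $r\ge1$, $1\le p\le\infty$ and $n\ge1$,*

$$
E_n(M)_{r,p}\le C\exp(-n^\kappa),\qquad \kappa=\kappa(d)>0. \tag{3.14}
$$

*For $d=2$, $M$ is a strictly convex surface of revolution in $\mathbf R^3$, and*

$$
E_n(M)_{r,p}\le C\exp(-n/\Lambda(n)). \tag{3.15}
$$

**Proof.** We may assume that $\Lambda(n)\le1+\log n$. Take $\psi$ from (3.10). On $M$, each of $\psi(x_1),\dots,\psi(x_{d-1})$ is a polynomial of degree at most two in the ambient coordinates. Indeed, the first equals $|x|^2-1$ and the others are coordinates. Let $G\in\mathcal L_d$.

Suppose that $d=2$. Apply Lemma 3.2 with $t=x_1$ and $y=x_2$. For each $\lambda$, the inner sum in (3.11) is, on $M$, a polynomial of degree at most $C$ in $x_1,x_3$ and at most $Cb(m)$ in $x_2$. Its coefficients are functions of $x_1+\eta_\lambda x_2$. Lemma 2.2 gives

$$
\operatorname{dist}(\mathcal L_2,\mathcal R_N,L^\infty(M))\le C2^{-m}\qquad\text{if }N\ge Cm\Lambda(m).
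$$

Take $m=\lfloor N/(C\Lambda(N))\rfloor$ and use (2.3). This gives $E_n(M)_{r,p}\le C\exp(-cn/\Lambda(n))$. Performing the construction with $\sqrt\Lambda$ in place of $\Lambda$ absorbs $c$ and proves (3.15).

For general $d$, put $m_1=m$ and $m_{l+1}=m_l^6$, with $m$ large. We claim that, for $1\le l\le d-1$, the function $G$ is within $C2^{-m}$ on $M$ of a sum of at most $m_l^C$ terms

$$
Q\cdot G'(x_1,\dots,x_{d-l-1},y). \tag{3.16}
$$

Here $y$ is a linear form with $|y|\le2$ on $M$, and $\|G'\|_{\rm Lip}\le2^{2m_l^5}$. The factor $Q$ is a polynomial of degree at most $Cm_l$, with $|Q|\le2^{Cm_l}$ on $M$.

For $l=1$ this is Lemma 3.2 with $t=x_{d-1}$ and $y=x_d$. To pass from $l$ to $l+1$, normalize each $G'$ and apply the lemma with $t=x_{d-l-1}$ and parameter $m_{l+1}$. The new linear forms satisfy $|t+\eta_\lambda y|\le3/2+1/2$. The other bounds are preserved, and the additional error is at most

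$$
Cm_l^C\,2^{Cm_l+2m_l^5}\,2^{-m_l^6}\le2^{-m}.
$$

This proves the claim.

For $l=d-1$, every $G'$ in (3.16) is a ridge function. By Lemma 2.2, the whole sum belongs to $\overline{\mathcal R}_N$ with $N\le m^{C(d)}$. Now (3.14) follows from (2.3). □

The same argument applies on a cube, with ambient coordinates $x_i$ and $\psi(x_i)$. It gives an approximate superposition theorem whose inner functions lie in a fixed finite-dimensional space of smooth functions.

**Corollary 3.1.** *There is one function $\psi\in C^\infty(\mathbf R)$ with the following property. For every $d\ge2$, $G\in\mathcal L_d$ and $0<\varepsilon<1/2$, there are continuous functions $g_q$ and numbers $a_{qi},b_{qi}$ such that*

$$
\sup_{x\in[-1,1]^d}\Big|G(x)-\sum_{q=1}^Ng_q\Big(\sum_{i=1}^d\big(a_{qi}x_i+b_{qi}\psi(x_i)\big)\Big)\Big|\le\varepsilon,
\qquad N\le C\big(\log(2/\varepsilon)\big)^{C},
$$

*where $C$ depends only on $d$.*

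## 4. Upper bound of approximation on analytic and generic spheres

The amplitudes in (3.10) are too large for $\psi$ to be analytic. For $p<\infty$ we can proceed differently, because a single multiplier then serves an arbitrarily long range of $n$.

Fix $D\ge2$ and a probability measure $\mu$ on $I^D$. Let $\mathcal T_m$ be the set of sums $\sum_\xi c_\xi e^{\mathrm i\langle\xi,x\rangle}$ with at most $2^m$ real frequency vectors and $\sum|c_\xi|\le2^m$. Clearly $\mathcal T_m\mathcal T_{m'}\subset\mathcal T_{m+m'}$. In the next two lemmas, $C$, $C_1$ and $c$ depend only on $D$.

**Lemma 4.1.** *Let $\Omega\subset\mathbf R^D$ have at most $2^m$ elements, $m\ge1$. There is a real $w\in\mathcal T_{C_1m}$ with*

$$
w\ge1,\qquad \int(1-1/w)\,d\mu\le2^{-m},
$$

*and with the following property. For each real $P\in\mathcal T_m$ with frequencies in $\Omega$, there is $F\in\mathcal R_N$, $N\le Cm^{D-1}$, such that $|P-F|\le2^{-m}w$. These functions $F$ form a bounded set in the Lipschitz norm.*

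**Proof.** We use the subadditive functional $[f]=\int|f|^{1/2}d\mu$ and the number

$$
\gamma=\frac1{2\pi}\int_0^{2\pi}(1-\cos u)^{1/2}du=\frac{2\sqrt2}\pi<1.
$$

Let $t,y$ be linear forms. Consider finitely many functions $a(t)e^{\mathrm iky}$, where $a$ is a univariate sum in $\mathcal T_s$ and $k$ is real. Those with $k=0$ are already ridge functions. For the others, put

$$
R_j(t)=\prod_{l\le j}\big(1-\cos(k\nu_lt+\vartheta_l)\big).
$$

Telescoping gives, for any $J$,

$$
a(t)e^{\mathrm iky}=(aR_J)(t)e^{\mathrm iky}
+\frac12\sum_{j=1}^J\sum_\pm e^{\pm\mathrm i\vartheta_j}(aR_{j-1})(t)\,e^{\pm\mathrm ik\nu_j(t\pm y/\nu_j)}. \tag{4.1}
$$

We choose the parameters successively. First take $\nu_j$, common to the whole family, so large that replacing $t$ by $t\pm y/\nu_j$ changes each $aR_{j-1}$ by at most $\gamma^{2J}/J$ on $I^D$. Then, by averaging, choose $\vartheta_j$ for each member of the family so that $[R_j]\le\gamma[R_{j-1}]$.

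Make these replacements in (4.1) and drop its first term. Each member of the family is then approximated by a sum of functions of the same $2J+1$ forms $t$ and $t\pm y/\nu_j$. These functions belong to $\mathcal T_{s+2J}$, and the error in $[\,\cdot\,]$ is at most $(2^{s/2}+1)\gamma^J$.

Apply this procedure to $e^{\mathrm i\xi_1x_1}e^{\mathrm i\xi_2x_2}$, $\xi\in\Omega$, with $J=J_1$. Apply it again with each resulting form as $t$, with $y=x_3$ and $J=J_2$, and continue up to $y=x_D$. The factors not yet treated have modulus one. For each $\xi$, the error at level $l$ is at most

$$
\gamma^{J_l}\,2^{C(1+J_1+\dots+J_{l-1})}.
$$

We can therefore choose $J_1,\dots,J_{D-1}\le Cm$ successively so that the total error is at most $2^{-3m}$. We obtain complex ridge sums $F_\xi\in\mathcal T_{Cm}$, with at most $Cm^{D-1}$ common directions, such that $\Delta_\xi=e^{\mathrm i\langle\xi,x\rangle}-F_\xi$ satisfies $[\Delta_\xi]\le2^{-3m}$.

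Set $w=1+2^{4m}\sum_\xi|\Delta_\xi|^2$. Then $w\in\mathcal T_{C_1m}$ and $|\Delta_\xi|\le2^{-2m}w$. Also

$$
1-1/w\le(w-1)^{1/4}\le2^m\sum_\xi|\Delta_\xi|^{1/2},
$$

which gives the integral bound. For $P=\sum c_\xi e^{\mathrm i\langle\xi,x\rangle}$, take $F=\operatorname{Re}\sum c_\xi F_\xi$. □

**Lemma 4.2.** *For each $n^*\in\mathbf N$ there are a real polynomial $\chi$, a number $\varepsilon>0$ and a weak neighbourhood $\mathcal V$ of $\mu$ with the following property. For every $n\le n^*$ and $G\in\mathcal L_D$ there is $F\in\mathcal R_n$ such that*

$$
\|G-\tilde\chi F\|_{L^p(\tilde\mu)}\le C\exp(-cn^{1/(D-1)}/p),\qquad1\le p<\infty, \tag{4.2}
$$

*for all probability measures $\tilde\mu\in\mathcal V$ and all continuous $\tilde\chi$ with $|\tilde\chi-\chi|\le\varepsilon$ on $I^D$.*

**Proof.** Put $m_l=Q^l$, where $Q\ge2$ is a large integer depending on $D$. We construct weights $w_l\in\mathcal T_{C_1m_l}$ successively and write $U_l=w_1\cdots w_l$, $U_0=1$.

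After cutoff and periodization, Jackson's theorem gives a real trigonometric polynomial $P$, of coordinate degree at most $2^{m_{l-1}}$, with $|G-P|\le C2^{-m_{l-1}}$ on $I^D$. We have $P\in\mathcal T_{Cm_{l-1}}$ and $U_{l-1}\in\mathcal T_{2C_1m_{l-1}}$. If $Q$ is large, then $PU_{l-1}\in\mathcal T_{m_l}$, and its frequencies lie in a set of at most $2^{m_l}$ points that does not depend on $G$.

Lemma 4.1 provides $w_l$, and for each $G$ a sum $F$ of at most $Cm_l^{D-1}$ ridge functions, such that

$$
|PU_{l-1}-F|\le2^{-m_l}w_l .
$$

Take $l^*$ with $m_{l^*}\ge n^*$ and put $\chi_0=1/U_{l^*}$. For $l\le l^*$ we have $\chi_0w_l\le1$ and

$$
0\le1-\chi_0U_{l-1}\le\min\Big\{1,\ \sum_{i=l}^{l^*}(1-1/w_i)\Big\}.
$$

Consequently

$$
|G-\chi_0F|\le C\ \text{ on }I^D,\qquad \int|G-\chi_0F|\,d\mu\le C2^{-m_{l-1}}. \tag{4.3}
$$

Only finitely many $l$ occur, and the functions $G$ and $F$ form bounded equicontinuous families. So (4.3) persists, with $2C$ in place of $C$, under small uniform changes of $\chi_0$ and small weak changes of $\mu$. In particular, we may replace $\chi_0$ by a polynomial $\chi$.

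Given $n\le n^*$, use the largest $l$ whose ridge sums have at most $n$ terms according to the bound above. If there is none, take $F=0$. Interpolation between the two estimates in (4.3) gives (4.2). □

The main result of this section is the following.

**Theorem 4.1.** *Let $d\ge2$ and let $\Lambda$ be nondecreasing and unbounded. There is a real analytic perturbed sphere $M\subset\mathbf R^{d+2}$, arbitrarily close to $\mathbf S^d\times\{0\}$ in the $C^\infty$ topology, such that for all $r\ge1$, $1\le p<\infty$ and $n\ge1$,*

$$
E_n(M)_{r,p}\le C\exp\big(-n^{1/(d-1)}/\Lambda(n)\big). \tag{4.4}
$$

**Proof.** Again we may assume that $\Lambda(n)\le1+\log n$. We construct polynomials $\chi_i$ in $x'=(x_1,\dots,x_d)$ and numbers $\delta_i>0$, and put

$$
\Psi_0=\sum_{i\text{ even}}\delta_i\chi_i,\qquad
\Psi_1=\sum_{i\text{ odd}}\delta_i\chi_i,\qquad
M=\{(x,\Psi_1(x')):x\in\Sigma(\Psi_0)\}.
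$$

Let $s_i=\max\{2,\deg\chi_1,\dots,\deg\chi_{i-2}\}$ and $n_0=0$.

At the start of step $i$, the number $s_{i+1}$ is already known. Choose $n_i>n_{i-1}$ with

$$
\Lambda(n_i)\ge(s_{i+1}+1)^{d+2}. \tag{4.5}
$$

Take the hypersurface defined by the current partial sum of $\Psi_0$. Let $\mu_i$ be the image of its normalized surface measure under $x\mapsto x'$. Lemma 4.2, with $D=d$, $\mu=\mu_i$ and $n^*=n_i$, provides $\chi_i$, $\varepsilon_i$ and $\mathcal V_i$. Decrease $\varepsilon_i$ so that changing that partial sum by at most $\varepsilon_i$ in $C^1(I^d)$ keeps the corresponding measure in $\mathcal V_i$.

Next choose $\delta_i>0$ so small that:

1. $|\delta_i\chi_i|\le2^{-i}\varepsilon_0$ on the complex polydisc of radius $i+2$, where $\varepsilon_0$ is a prescribed small number;
2. $\|\delta_i\chi_i\|_{C^1(I^d)}\le2^{-i}\varepsilon_j$ for $1\le j\le i$;
3. $|\delta_i\chi_i|\le2^{-i}\varepsilon_j\delta_j$ on $I^d$ for $1\le j<i$.

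By condition 1, $\Psi_0$ and $\Psi_1$ are entire and as small as required. By condition 2, the measure associated with $\Sigma(\Psi_0)$ lies in every $\mathcal V_i$.

Put $Z_i=|x|^2-1$ for even $i$ and $Z_i=x_{d+2}$ for odd $i$. The ambient polynomial

$$
H_i=\delta_i^{-1}\Big(Z_i-\sum_{j<i,\ j\equiv i\ (\mathrm{mod}\ 2)}\delta_j\chi_j\Big)
$$

has degree at most $s_i$. On $M$ it equals $\chi_i+\delta_i^{-1}\sum_{j>i,\,j\equiv i}\delta_j\chi_j$. By condition 3, this function is within $\varepsilon_i$ of $\chi_i$.

Let $i\ge2$, $n_{i-1}<n\le n_i$ and $G\in\mathcal L_d$. Lemma 4.2 gives $F\in\mathcal R_n$ with

$$
\|G-H_iF\|_{L^p(M)}\le C\exp(-cn^{1/(d-1)}/p).
$$

By Lemma 2.2 and (4.5), $H_iF\in\overline{\mathcal R}_N$ whenever $N\ge n\Lambda(n)$.

For large $N$, take $n=\lfloor N/\Lambda(N)\rfloor$ and use (2.3). This proves (4.4) with an extra positive constant, depending on $p$, in the exponent. Performing the construction with $\sqrt\Lambda$ in place of $\Lambda$ absorbs that constant for every $p$. □

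For hypersurfaces, the same mechanism works along a subsequence of $n$, and it does so generically.

**Theorem 4.2.** *Let $d\ge2$. There is a residual subset of $\mathcal U$, in the $C^\infty$ topology, each element $\psi$ of which has the following property. For all $r\ge1$, $1\le p<\infty$ and $0<a<1/d$,*

$$
E_n(\Sigma(\psi))_{r,p}\le\exp(-n^a)\quad\text{for infinitely many }n.
$$

**Proof.** Fix an integer $p$ and a rational number $a'\in(0,1/d)$. Put

$$
e_N(\psi)=\operatorname{dist}(\mathcal L_{d+1},\mathcal R_N,L^p(\Sigma(\psi))).
$$

The class $\mathcal L_{d+1}$ is precompact in $C(I^{d+1})$, and surface measure depends weakly continuously on $\psi$. Using finite nets, we see that $e_N$ is upper semicontinuous. Hence the sets

$$
\mathcal O_k=\{\psi\in\mathcal U:\ e_N(\psi)<\exp(-N^{a'})\text{ for some }N\ge k\}
$$

are open.

To prove density, it suffices to approximate a polynomial $\psi\in\mathcal U$. Let its degree be at most $s$, where $s\ge2$. Apply Lemma 4.2 with $D=d+1$, the normalized surface measure of $\Sigma(\psi)$, and a large $n^*=n$. On $\Sigma(\psi+\delta\chi)$ we have $\chi=(|x|^2-1-\psi)/\delta$, a polynomial of degree at most $s$. For all small $\delta>0$, Lemmas 2.2 and 4.2 therefore give

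$$
e_N(\psi+\delta\chi)\le C\exp(-cn^{1/d}/p),\qquad N=(s+1)^{d+1}n.
$$

If $n$ is large, then $\psi+\delta\chi\in\mathcal O_k$. Thus $\mathcal O_k$ is dense.

Intersect these sets over $k$, $p$ and $a'$, and apply (2.1) with $a'>a$. □

## 5. Lower bound of approximation

The perturbation in Theorem 3.1 involves $d-1$ of the variables. We show that no smaller number can give a rate faster than every power.

We use Theorem 4.1 of Lin et al. (2011): for $e\ge2$, even $r$ and any activation function in $L^2(\mathbf R)$, the deviation of $\{f:\|\Delta^{r/2}f\|_2\le1\}$ from the networks with $n$ neurons in $L^2(\mathbf S^e)$ is at least $cn^{-r/(e-1)}$.

Apply it to a continuous, square integrable activation function that contains, on disjoint intervals, nonzero multiples of a dense sequence in $C[-1,1]$. Its networks are dense in $\mathcal R_n$. Since $\mathcal R_n$ is invariant under the addition of constants, we obtain

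$$
\operatorname{dist}(W_2^r(\mathbf S^e),\mathcal R_n,L^2(\mathbf S^e))\ge cn^{-r/(e-1)}. \tag{5.1}
$$

**Theorem 5.1.** *Let $r$ be even and $0\le k\le d-2$. Let $M$ be a perturbed sphere for which $\psi$ and all additional coordinates depend only on $u=(x_1,\dots,x_k)$. Then*

$$
\operatorname{dist}(W_2^r(M),\mathcal R_n,L^2(M))\ge cn^{-r/(d-k-1)}.
$$

*In particular, this bound holds for networks with any continuous activation function.*

**Proof.** For $|u|\le1/2$, the section of $M$ over $u$ is a round sphere of dimension $d-k$ in an affine subspace. Its radius is $(1-|u|^2+\psi(u))^{1/2}$. Parametrize it by $\xi\in\mathbf S^{d-k}$.

Let $\zeta$ be smooth, supported in $|u|<1/2$ and equal to one for $|u|\le1/4$. If $f_0\in W^r_2(\mathbf S^{d-k})$, then $c\,\zeta(u)f_0(\xi)\in W^r_2(M)$. On each section, an element of $\mathcal R_n$ is a sum of $n$ ridge functions of $\xi$. Choose $f_0$ nearly extremal in (5.1), with $e=d-k$, and integrate the squared error over $|u|\le1/4$. □

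## 6. Conclusions and remarks

Together with the theorem of Lin et al. (2011), Sections 3 and 4 give the following statement.

**Theorem 6.1.** *Let $d\ge2$ and let $r$ be even. On the round sphere, $E_n(\mathbf S^d)_{r,2}$ has exact order $n^{-r/(d-1)}$. Every $C^\infty$ neighbourhood of the standard embedding of $\mathbf S^d$ in $\mathbf R^{d+2}$ contains an analytic embedding whose image $M$ satisfies*

$$
\lim_{n\to\infty}n^aE_n(M)_{r,2}=0\qquad\text{for every }a>0.
$$

*For $d=2$, the same holds for smooth strictly convex surfaces in $\mathbf R^3$ arbitrarily close to $\mathbf S^2$. With $\liminf$ in place of $\lim$, it holds for a generic smooth hypersurface near $\mathbf S^d$.*

So dimension, smoothness and curvature bounds do not determine the essential rate. No argument that is stable under small smooth deformations can give a power lower bound in $L^2$ for all activation functions.

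The intrinsic metric does not determine the rate either. The manifold $\{(x_i,\psi(x_i))_{i\le d}\}$ underlying Corollary 3.1 is a product of curves, and hence is isometric to a flat box. Bending a box, without stretching it, already turns a power rate into a stretched exponential one.

These results concern what the architecture can represent. The constructions use the special activation function of Lemma 2.1 and very large parameters, and they do not provide a practical training method.

We have not proved that the rates (3.14), (3.15) and (4.4) are optimal. We also do not know whether, for $d\ge3$, a smooth hypersurface can have a rate faster than every power along the full sequence of $n$. By Theorem 5.1, a hypersurface of revolution $\Sigma(\psi(x_1))$ cannot have such a rate in $L^2$.
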